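# A Sharp Finite Sample Double Exponential Bound for Smooth Radial Kernel Density Estimators, Uniform in Location and Bandwidth Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider the density estimators $f_n$ on $\mathbb R^d$ built from a radially decreasing, compactly supported $C^3$ probability kernel. For each $x\ge0$ we construct an explicit function $\Delta_n$ of the data such that, for either sign,
$$\Pr\big\{\pm(f_n-\mathbb Ef_n)\le\Delta_n\text{ at all points of }\mathbb R^d\text{ and for all bandwidth matrices}\big\}\ge\exp\{-e^{-x}\}.$$
This holds for every sample size and every distribution. For every distribution with a density, the left side converges to the right side when the band is tuned to a reference bandwidth $h_n$ with $n^c\le nh_n^d\le n^{1-c}$ for some $c>0$. So these one-sided confidence bands for the smoothed density never undercover and are asymptotically exact. The bound comes from a general inequality for suprema of Poisson integrals of non-negative functions, proved without Gaussian approximation.

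## 1. Introduction

Let $X_i$, $i\in\mathbb N$, be independent observations from a law $P$ on $\mathbb R^d$, and fix a kernel $K$ and a reference bandwidth $h>0$. For $t\in\mathbb R^d$ and a positive definite matrix $H$,
$$f_n(t,H):=\frac1{nh^d\sqrt{\det H}}\sum_{i=1}^nK\left(\frac{H^{-1/2}(X_i-t)}h\right)\tag{1.1}$$
is the kernel density estimator with bandwidth matrix $h^2H$. Our purpose is to show that, after a suitable self-normalization, the double exponential law bounds the maximal deviation of $f_n$ for all $n$ and all $P$, and is also its limit for all densities. The maximum may be taken over all $t$ and all $H$ together. The bandwidth matrix can therefore be chosen after seeing the data, and separately at each point.

Bickel and Rosenblatt [4] obtained the double exponential limit on a bounded interval. Giné, Koltchinskii and Sakhanenko [12], our starting point, obtained it for the weights $f_n^{-\beta}$, $0<\beta<1/2$, over random sets increasing to the line. They assume regularity of the density and leave aside the speed of convergence. Their bands, like the adaptive bands of [13] and the bootstrap bands of [7], are justified only asymptotically. Uniformity in the bandwidth is studied asymptotically in [6] and [10], and for Gaussian noise in [21] and [22].

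Bands valid for every $n$ come from concentration inequalities. The closest result is that of Portier [19, Theorem 8], whose band holds on the whole line and for all bandwidths. For unimodal kernels bounded by one, its leading term at level $1-2\delta$ is $\sqrt{40f_n\log(3n/\delta)/(nh)}$. This exceeds the width given by the limit theorems by a constant factor, whereas exact coverage requires the width to be correct up to a factor $1+o(1/|\log h|)$.

None of these bands is both valid for all $n$ and asymptotically exact. That combination is known for one-sided bands for a distribution function, by Massart's inequality [16], and for a bounded mean ([20], [3]). Theorem 1 below establishes it for the whole family (1.1), in every dimension.

The main tool is Theorem 2, which concerns Poisson processes on arbitrary spaces. Several of its ingredients are borrowed. Bounding a supremum through a mixture of likelihood ratios and a random perturbation of the index is the PAC-Bayesian method ([5], [2]). Such mixtures were used for exact tail asymptotics by Siegmund and Yakir [23]. Penalizing a window by the logarithm of its probability is familiar from multiscale testing [9].

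The PAC-Bayesian argument ends with Markov's inequality, and so loses a factor of the order of the standardized threshold. Factors of this kind were recovered in other settings in [24] and [11]. The new step here is to replace Markov's inequality by an integral of the Margulis–Russo formula over the size of the exponential tilt. This recovers the factor with its exact constant. It also produces a one-sided form of Stein's identity for the exponential law, from which the bound $\exp\{-e^{-x}\}$ follows directly.

We now list the hypotheses. The one on the kernel is:

**(K)** $K$ is a probability density of class $C^3$ on $\mathbb R^d$, it is a non-increasing function of $|y|$, and $\{K>0\}$ is the open unit ball.

An example is a multiple of $(1-|y|^2)_+^4$. We treat three families of bandwidths at once: a single bandwidth, all scalar bandwidths, and all bandwidth matrices.

**(S)** $\mathcal H=\{e^{2\Omega}:\Omega\in\mathbb V\}$, where $\mathbb V$ is $\{0\}$, the multiples of the identity, or the space of all symmetric $d\times d$ matrices. A continuous probability density $\mu$ on $(\mathcal H,\lambda)$ is given.

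Here $d\Omega$ is a fixed Lebesgue measure on $\mathbb V$ (the unit mass if $\mathbb V=\{0\}$), and $\lambda$ is the image of $J(\Omega)d\Omega$ under $\Omega\mapsto e^{2\Omega}$, where
$$J(\Omega):=\prod_{i<j}\frac{\sinh(\omega_i-\omega_j)}{\omega_i-\omega_j}\ge1$$
and the $\omega_i$ are the eigenvalues of $\Omega$. In the first two cases $J=1$. In the third, $\lambda$ is a multiple of $(\det H)^{-(d+1)/2}dH$. In all cases $\lambda$ is invariant under $H'\mapsto H^{1/2}H'H^{1/2}$ for $H\in\mathcal H$. The density $\mu$ is chosen by the statistician and divides the error probability among the bandwidths.

The last hypothesis is needed only for the limit theorem:

**(H)** $h=h_n$ satisfies $n^c\le nh_n^d\le n^{1-c}$ for some $c>0$ and all large $n$.

We write $N_n:=\sum_{i\le n}\delta_{X_i}$. For a measure $\Lambda$, $\Lambda\phi$ is the integral of $\phi$ and $|\Lambda|$ is the total mass. Lower order terms will be controlled by the following form of Vapnik's relative deviation inequality (see also [1]).

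**Theorem 0.** ([19, Theorem 1].) *Let $\mathcal A$ be a countable class of measurable sets with shatter coefficients $S(\cdot)$, and let $L>0$. With probability at least $1-\frac52S(2n)e^{-L}$,*
$$|N_n(E)-nP(E)|\le2\sqrt{L\,\big(N_n(E)\vee nP(E)\big)}\quad\text{for all }E\in\mathcal A.$$

## 2. The inequality and the limit theorem

Fix non-random numbers $A\ge4$ and $x\ge0$. We first define some auxiliary kernels, which depend only on $K$, $\mathbb V$ and $A$.

Let $D:=d+\dim\mathbb V$. For $\zeta=(\xi,\Omega)\in\mathbb R^d\times\mathbb V$ set
$$U_\zeta\phi(y):=e^{-\operatorname{tr}\Omega/2}\phi\big(e^{-\Omega}(y-\xi)\big),\qquad|\zeta|_K:=\frac{\big\|\frac12(\operatorname{tr}\Omega)K+\nabla K\cdot(\xi+\Omega y)\big\|_2}{\|K\|_2}.$$
The operators $U_\zeta$ are unitary on $L^2(\mathbb R^d)$, and
$$\|U_\zeta K-K\|_2=(1+o(1))\|K\|_2|\zeta|_K\quad\text{as }\zeta\to0.\tag{2.1}$$
The function $|\cdot|_K$ is a Euclidean norm. Indeed, if the function in the numerator vanishes, its odd part gives $\xi=0$, its value at $0$ gives $\operatorname{tr}\Omega=0$, and then $y\cdot\Omega y=0$ on a sphere. Let $c_K\,d\xi\,d\Omega$ be the volume associated with this norm.

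From now on $\zeta$ is also a random element, whose density $\rho$ with respect to $d\xi\,d\Omega$ is proportional to
$$e^{-A^2|\zeta|_K^2/2}\,I\big(|\zeta|_K\le A^{-1/2}\big).$$
Minima and maxima in $\zeta$ are over the support of $\rho$. Put $\mathsf M:=\mathbb E_\zeta U_\zeta$ and
$$k:=(2K-\mathsf MK)_+,\qquad g:=\mathsf Mk,\qquad q:=\mathbb E_\zeta(U_\zeta k)^2,\qquad\underline q:=\min_\zeta(U_\zeta k)^2.\tag{2.2}$$
Thus $k$ is an approximate solution of $\mathsf Mk=K$, obtained by Tukey's twicing. It is not zero because $\|\mathsf MK\|_2\le\|K\|_2$. The four functions are Lipschitz and compactly supported. They are radial because $\rho$ is invariant under $(\xi,\Omega)\mapsto(O\xi,O\Omega O^T)$ for orthogonal $O$.

For radial $\phi$, let $V(\phi)$ be the total variation of its profile on $[0,\infty)$. Let $r$ be the least number such that $K$ and $q$, hence also $g$ and $\underline q$, vanish for $|y|\ge r$. Define
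$$\kappa^2:=\max\Big\{V(q),\,V(\underline q),\,\max_\zeta\|U_\zeta k\|_\infty^2\Big\},\qquad\underline\mu(H):=\min_\zeta\mu\big(H^{1/2}e^{2\Omega}H^{1/2}\big),$$
$$B:=\mathbb E_\zeta\log\rho(\zeta)+\log\frac{\|k\|_2^2}{\sqrt{2\pi}A}+\frac3A,\qquad L:=\binom{d+2}2\log(2n+1)+x+A^2.$$

Now we bring in the data. For $p=(t,H)\in\Theta:=\mathbb R^d\times\mathcal H$ write
$$\phi_p(v):=\phi\big(h^{-1}H^{-1/2}(v-t)\big),\qquad E_p:=\{v:|H^{-1/2}(v-t)|<rh\},$$
and set
$$\hat e(p):=\sqrt{L\,N_n(E_p)}+2L,\qquad\hat\sigma^2(p):=N_nq_p+3\kappa^2\hat e(p),\qquad\hat u(p):=N_n\underline q_p-8\kappa^2\hat e(p).$$
Both $\hat\sigma^2$ and $\hat u$ estimate $nPK_p^2$. If $\hat u(p)>0$ and $\underline\mu(H)>0$, let
$$W_n(p):=\frac{\hat\sigma(p)}A\left(\frac{A^2}2+x+B+\log\frac{n\hat\sigma^2(p)}{\underline\mu(H)\hat u^2(p)}\right)_++2V(K-g)\hat e(p)+\frac A{\sqrt n}N_ng_p+\kappa A^2,\tag{2.3}$$
and let $W_n(p):=\infty$ otherwise. The last three terms will be asymptotically negligible. The half-width of the band is
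$$\Delta_n(p):=\frac{\min\{W_n(p),\,2K(0)\hat e(p)\}}{nh^d\sqrt{\det H}}.\tag{2.4}$$

**Theorem 1.** *Assume (K) and (S), let $x\ge0$, and fix a sign.*

*(a) For every law $P$ on $\mathbb R^d$ and all $n\ge1$, $h>0$ and $A\ge4$,*
$$\Pr\big\{\pm(f_n(p)-\mathbb Ef_n(p))\le\Delta_n(p)\text{ for all }p\in\Theta\big\}\ge\exp\{-e^{-x}\}.\tag{2.5}$$

*(b) If $P$ has a density, (H) holds and $A=\sqrt{2d\log(1/h_n)}$, then the left side of (2.5) converges to $\exp\{-e^{-x}\}$. Moreover,*
$$\limsup_{n\to\infty}\Pr\big\{|f_n(p)-\mathbb Ef_n(p)|\le\Delta_n(p)\text{ for all }p\in\Theta\big\}\le\exp\{-2e^{-x}\}.\tag{2.6}$$

If $\exp\{-e^{-x}\}=1-\alpha/2$, the two-sided band therefore always has coverage at least $1-\alpha$. Under the conditions of (b), its coverage is asymptotically at most $1-\alpha+\alpha^2/4$. No continuity, boundedness, positivity or tail condition is imposed on the density.

We prove Theorem 1 by means of Theorem 2 and two lemmas.

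**Lemma 1.** *Let $1\le m\le n$. Outside an event of probability at most $3e^{-x-A^2}$, the following hold for all $p\in\Theta$ and all radial Lipschitz $\phi$ that vanish for $|y|\ge r$:*
$$\Big|\sqrt{N_m(E_p)}-\sqrt{mP(E_p)}\Big|\le2\sqrt L,$$
$$|N_m\phi_p-mP\phi_p|\le2V(\phi)\Big(\sqrt{L\,\big(N_m(E_p)\wedge mP(E_p)\big)}+2L\Big).$$

*Proof.* Open ellipsoids are positivity sets of quadratic polynomials, so their VC dimension is at most $\binom{d+2}2$. By Sauer's lemma, $S(2m)e^{-L}\le e^{-x-A^2}$. Apply Theorem 0 to the ellipsoids with rational parameters and pass to increasing limits. For every open ellipsoid $E$, the numbers $a=N_m(E)$ and $b=mP(E)$ then satisfy $|a-b|\le2\sqrt{L(a\vee b)}$. Hence
$$|\sqrt a-\sqrt b|\le2\sqrt L\quad\text{and}\quad|a-b|\le2\sqrt{L(a\wedge b)}+4L.$$
The second assertion follows by integration, since $\phi(y)=-\int_0^r\phi'(s)I(|y|<s)\,ds$, where $\phi'$ is the derivative of the profile. □

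We turn to the general inequality. Let $N$ be a Poisson process on a measurable space $\mathcal X$, with finite non-zero intensity $\nu$, and let $(\mathcal S,ds)$ be a $\sigma$-finite measure space. Let $k_s(v)$ and $w_s(v)$ be non-negative and jointly measurable, bounded in $v\in\mathcal X$ for each $s$, with
$$\int w_s(v)\,ds=1\quad\text{for all }v.$$
For each $p$ in a countable set $T$, suppose given a probability density $\rho_p$ and a positive measurable function $a_p$ on $\mathcal S$. Assume that $k_{p,s}:=a_p(s)k_s\le\kappa$ whenever $\rho_p(s)>0$, for a constant $\kappa>0$. Define
$$g_p:=\int k_{p,s}\,\rho_p(s)\,ds,\qquad\sigma_p^2:=\int\nu(k_{p,s}^2)\,\rho_p(s)\,ds$$
and, for finite measures $\Lambda$ on $\mathcal X$,
$$I_p(\Lambda):=\int\rho_p(s)\log\frac{\rho_p(s)\,|\nu|\,\sigma_p^2}{\Lambda(w_s)\,\Lambda(k_{p,s}g_p)}\,ds\in(-\infty,\infty].$$
Finally, put $c_A:=A\int_{-A}^Ae^{-z^2/2}dz$ and $\alpha(x):=1-\exp\{-e^{-x}\}$.

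**Theorem 2.** *Let $A\ge4$ and suppose that $\sigma_p\ge2\kappa A$ for all $p\in T$. Given real numbers $I_p$, set*
$$M^\pm:=\sup_{p\in T}\left\{\pm A\,\frac{Ng_p-\nu g_p}{\sigma_p}-\frac{A^2}2-\frac{\kappa A^3}{2\sigma_p}-I_p+\log c_A\right\}.$$
*Let $x\ge0$. If $I_p(\nu)\le I_p$ for all $p$, then*
$$\Pr\{M^+>x\}\le\alpha(x).\tag{2.7}$$
*For any choice of the $I_p$,*
$$\Pr\{M^->x\}\le\Big(1+\frac1{2\sqrt{|\nu|}}\Big)\alpha(x)+\Pr\{I_p(N)>I_p\text{ for some }p\}.\tag{2.8}$$

The quantity $I_p(\nu)$ is the relative entropy of $\rho_p$ with respect to the prior $\nu(w_s)/|\nu|$, plus a term that is small when the $k_{p,s}$ are close to their average. The gain over the usual PAC-Bayesian bound is the term $\log c_A$.

*Proof.* By monotone convergence we may take $T$ finite. Fix a sign. Let $\Lambda:=\nu$ for the upper sign and $\Lambda:=N$ for the lower one. Put
$$Y=Y(N):=e^{-M^\pm},\qquad y:=e^{-x}\le1,\qquad\psi(z):=e^{z\wedge y}-1.$$
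Let $\hat p$ be the first index at which $M^\pm$ is attained, and abbreviate
$$\sigma:=\sigma_{\hat p},\qquad\eta:=\kappa A/\sigma\le1/2,\qquad Z:=\pm(Ng_{\hat p}-\nu g_{\hat p})/\sigma.$$

*Step 1: the effect of one point.* Using $1-e^{-a}\ge ae^{-a/2}$ twice, we get for $0<z<y$ and $b\ge0$
$$\psi(z)-\psi(ze^{-b})=e^z\big(1-e^{-z(1-e^{-b})}\big)\ge ze^z\,be^{-b}.$$
By looking only at the index $\hat p$ we see that $Y(N\pm\delta_v)\le Y(N)e^{-Ag_{\hat p}(v)/\sigma}$. For the lower sign, $v$ is here a point of $N$. Since $0\le Ag_{\hat p}/\sigma\le\eta$ and $\psi$ is non-decreasing,
$$\psi(Y(N))-\psi(Y(N\pm\delta_v))\ge I(Y<y)\,Ye^Ye^{-\eta}\frac A\sigma g_{\hat p}(v).\tag{2.9}$$

*Step 2: integration over the tilt.* Fix $s$. For $\theta\ge0$,
$$\mathcal L_{s,\theta}:=\exp\big\{\pm\theta Nk_s-\nu(e^{\pm\theta k_s}-1)\big\}$$
is the likelihood ratio of the Poisson process with intensity $\nu_\theta:=e^{\pm\theta k_s}\nu$. Denote the corresponding expectation by $\mathbb E_\theta$, and let $F(N):=\Lambda(w_s)\psi(Y(N))$.

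As $0\le F\le C(1+|N|)$ and $k_s$ is bounded, we may differentiate under the expectation:
$$-\frac d{d\theta}\mathbb E_\theta F=\pm\mathbb E_\theta\big[F\cdot(\nu_\theta k_s-Nk_s)\big].$$
Mecke's equation [14, Theorem 4.1] states that $\mathbb E_\theta\int G(N,v)N(dv)=\mathbb E_\theta\int G(N+\delta_v,v)\nu_\theta(dv)$ for measurable $G\ge0$. It turns the right side into
$$\mathbb E_\theta\int\big(F(N)-F(N+\delta_v)\big)k_s(v)\,\nu_\theta(dv)\quad\text{or}\quad\mathbb E_\theta\int\big(F(N)-F(N-\delta_v)\big)k_s(v)\,N(dv),$$
for the upper and the lower sign respectively. This is the Margulis–Russo formula.

Now apply (2.9). In the first case use also $\nu_\theta\ge\nu$, and in the second $(N-\delta_v)w_s\le Nw_s$. Integrating over $\theta\in[0,\infty)$ and using $F\ge0$, we obtain in both cases
$$\mathbb E\big[\Lambda(w_s)\psi(Y)\big]\ge\mathbb E\left[I(Y<y)\,Ye^Ye^{-\eta}\frac A\sigma\Lambda(w_s)\Lambda(k_sg_{\hat p})\int_0^\infty\mathcal L_{s,\theta}\,d\theta\right].$$
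Integration in $s$ gives
$$\mathbb E\left[\frac{|\Lambda|}{|\nu|}\psi(Y)\right]\ge\mathbb E\big[I(Y<y)\,e^Y\,\Xi\big],\tag{2.10}$$
where
$$\Xi:=Ye^{-\eta}\frac A\sigma\int\!\!\int_0^\infty\frac{\Lambda(w_s)\Lambda(k_sg_{\hat p})}{|\nu|}\,\mathcal L_{s,\theta}\,d\theta\,ds.$$

*Step 3: $\Xi\ge1$ whenever $I_{\hat p}(\Lambda)\le I_{\hat p}$.* This is a deterministic statement. Keep only those $s$ with $\rho_{\hat p}(s)>0$, substitute $\theta=a_{\hat p}(s)z/\sigma$, and keep only $z\le2A$. Then $\theta k_s\le\eta z/A\le1$. Since $e^a-1-a\le\frac{a^2}2(1+\frac{|a|}2)$ for $|a|\le1$,
$$\int\rho_{\hat p}(s)\log\mathcal L_{s,\,a_{\hat p}(s)z/\sigma}\,ds\ge zZ-\frac{z^2}2-\frac{\eta z^3}{4A}.$$
Jensen's inequality with respect to $\rho_{\hat p}$, applied for each $z$, therefore yields
$$\Xi\ge YAe^{-\eta-I_{\hat p}(\Lambda)}\int_0^{2A}\exp\Big\{zZ-\frac{z^2}2-\frac{\eta z^3}{4A}\Big\}dz.$$
Write $z=A+z'$, so that $zZ-z^2/2=AZ-A^2/2+z'(Z-A)-z'^2/2$. Under the standard normal law conditioned on $[-A,A]$, $z'$ has mean zero and $(A+z')^3$ has mean at most $A^3+3A$. A second application of Jensen's inequality gives
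$$\Xi\ge Yc_A\exp\Big\{AZ-\frac{A^2}2-I_{\hat p}-\frac{\eta(A^2+7)}4\Big\}\ge Ye^{M^\pm}=1,$$
because $A^2\ge7$.

*Step 4: conclusion.* Let $\pi$ be the probability that $I_p(\Lambda)>I_p$ for some $p$, and let $\varepsilon:=\mathbb E(|\Lambda|/|\nu|-1)_+$. By (2.10) and Step 3,
$$\mathbb E\big[I(Y<y)e^Y\big]\le\mathbb E\psi(Y)+(e^y-1)\varepsilon+e^y\pi.$$
But $\mathbb E\psi(Y)=\mathbb E[I(Y<y)e^Y]+e^y\Pr\{Y\ge y\}-1$. Hence
$$\Pr\{Y<y\}\le(1+\varepsilon)(1-e^{-y})+\pi.$$
For the upper sign, $\varepsilon=\pi=0$. For the lower sign, $\varepsilon=\frac12\mathbb E\big||N|/|\nu|-1\big|\le1/(2\sqrt{|\nu|})$. This proves (2.7) and (2.8). □

The second lemma will show that the choices in (2.2) lose nothing in the limit.

**Lemma 2.** *Assume (K) and let $A\to\infty$. Then $\kappa$ and $r$ stay bounded, $\underline q\to K^2$ uniformly, and*
$$V(K-g)=o(A^{-2}),\qquad\|q-K^2\|_\infty=O(A^{-2}),\qquad\int q=\|K\|_2^2\Big(1+\frac{D+o(1)}{A^2}\Big),$$
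$$B=\log\frac{c_K\|K\|_2^2A^{D-1}}{(2\pi)^{(D+1)/2}}-\frac D2+o(1).$$

*Proof.* All functions below vanish outside a ball of radius $1+o(1)$. The variable $\zeta$ is centered and tends to zero uniformly. The covariance of $A\zeta$ tends to the identity for the norm $|\cdot|_K$.

Put $\phi:=K-\mathsf MK$. Since $K\in C^3$, second order Taylor expansions of $U_\zeta K$ and $\nabla U_\zeta K$ in $\zeta$ show that $A^2\phi$ converges in $C^1$. The operators $\mathsf M$ are uniformly bounded on $C^1$, and they converge in $C^1$ to the identity on each compactly supported $C^1$ function. Consequently $\|\phi-\mathsf M\phi\|_{C^1}=o(A^{-2})$.

Write $k=K+\phi+k^-$, where $k^-$ is the negative part of $K+\phi$. If $k^-\ne0$, let $r_A$ be the infimum of the radii at which $K+\phi<0$. Then $K(r_A)\le|\phi(r_A)|\to0$, so $\liminf r_A\ge1$. The derivative of $\phi$ is $O(A^{-2})$, so the variation of $\phi$ on $[r_A,\infty)$ is $o(A^{-2})$, and so is $|\phi(r_A)|$. By monotonicity, the variation of $K$ on this half-line is $K(r_A)=o(A^{-2})$. Therefore $V(k^-)=o(A^{-2})$.

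Along a ray, $|e^{-\Omega}(y-\xi)|$ is convex and so has at most two intervals of monotonicity. This gives $V(\mathsf Mk^-)\le(2+o(1))V(k^-)$. The estimate of $V(K-g)$ now follows from
$$K-g=\phi-\mathsf M\phi-\mathsf Mk^-.$$

The functions $k$ are uniformly Lipschitz and converge uniformly to $K$, which proves the assertions about $\kappa$ and $\underline q$. It also gives
$$q=g^2+\operatorname{Var}_\zeta(U_\zeta k)=K^2+O(A^{-2})$$
uniformly. By unitarity,
$$\int q=\|k\|_2^2=\|K\|_2^2+2\langle K,\phi\rangle+o(A^{-2}),\qquad2\langle K,\phi\rangle=\mathbb E_\zeta\|U_\zeta K-K\|_2^2,$$
and (2.1) evaluates the last expression. Finally,
$$\mathbb E_\zeta\log\rho(\zeta)=\log\frac{c_KA^D}{(2\pi)^{D/2}}-\frac D2+o(1),$$
which gives the expansion of $B$. □

*Proof of Theorem 1(a).* Dividing the observations and $t$ by $h$, we may take $h=1$. Let $\nu:=nP$, $\gamma:=A/\sqrt n$ and
$$e(p):=\sqrt{L\nu(E_p)},\qquad\sigma^2(p):=\nu q_p,\qquad u(p):=\nu\underline q_p-6\kappa^2e(p).$$
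Let $\mathcal G_n$ be the event on which the inequalities of Lemma 1 hold for $m=n$. Note that $\gamma\sigma^2(p)\le\gamma\kappa^2\nu(E_p)\le\kappa^2e(p)$. On $\mathcal G_n$ we have $e\le\hat e$, and hence
$$(1+\gamma)\sigma^2\le\hat\sigma^2,\qquad\hat u\le u,\tag{2.11}$$
$$|(N_n-\nu)K_p|\le2K(0)\hat e(p),\qquad|(N_n-\nu)(K-g)_p|\le2V(K-g)\hat e(p).\tag{2.12}$$
In particular, on $\mathcal G_n$ the band covers at every $p$ outside the non-random set
$$T:=\{p:u(p)>0,\ \underline\mu(H)>0\},$$
since $W_n(p)=\infty$ there. So assume $T\ne\emptyset$. For $p\in T$ we have $\kappa^2\nu(E_p)\ge\sigma^2(p)\ge\nu\underline q_p>6\kappa^2e(p)$, and therefore
$$n\ge\nu(E_p)>36L,\qquad\gamma\le1/6,\qquad\sigma(p)\ge6\kappa A.\tag{2.13}$$

Let $\mathcal N$ be a Poisson variable with mean $n/(1\mp\gamma)$, independent of the $X_i$. Then $N:=N_{\mathcal N}$ is a Poisson process with intensity $\nu_\pm:=\nu/(1\mp\gamma)$. We apply Theorem 2 to it with $\mathcal S=\Theta$. For $s=(t',H')$, take
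$$ds:=(\det H')^{-1/2}dt'\,\lambda(dH'),\qquad w_s:=\mu(H')k_s^2/\|k\|_2^2,$$
with $k$ from (2.2). Then $\int w_s(v)\,ds=1$. Let $\rho_p$ be the density of
$$s=p\cdot\zeta:=\big(t+H^{1/2}\xi,\ H^{1/2}e^{2\Omega}H^{1/2}\big),$$
and let $a_p(s):=e^{-\operatorname{tr}\Omega/2}$. Since $k$ is radial, $k_{p,s}=(U_\zeta k)_p$. So the two meanings of $g_p$ agree, and $\sigma_p^2=\sigma^2(p)/(1\mp\gamma)\ge(2\kappa A)^2$.

By the invariance of $\lambda$,
$$ds=e^{-\operatorname{tr}\Omega}J(\Omega)\,d\xi\,d\Omega\quad\text{in the chart }s=p\cdot\zeta.\tag{2.14}$$
On the support of $\rho_p$ we therefore have
$$\rho_p(s)\le e^{\operatorname{tr}\Omega}\rho(\zeta),\qquad w_s\ge e^{\operatorname{tr}\Omega}\underline\mu(H)\underline q_p/\|k\|_2^2,\qquad k_{p,s}g_p\ge\underline q_p.$$
It follows that
$$I_p(\Lambda)\le\mathbb E_\zeta\log\rho(\zeta)+\log\frac{n\|k\|_2^2\sigma^2(p)}{(1\mp\gamma)^2\underline\mu(H)(\Lambda\underline q_p)^2}.$$
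Accordingly we choose
$$I_p:=\mathbb E_\zeta\log\rho(\zeta)+\log\frac{n\|k\|_2^2\sigma^2(p)}{\underline\mu(H)u^2(p)}.$$
For the upper sign, $I_p(\nu_+)\le I_p$. For the lower sign, $I_p(N)\le I_p$ as soon as $N\underline q_p\ge u(p)$.

To check this last condition, let $m:=\lceil n-3\sqrt{nL}\rceil$, which lies in $[1,n]$ by (2.13). For the lower sign $n-\sqrt{nL}\le\mathbb E\mathcal N\le n$, so the Chernoff bound gives $\Pr\{\mathcal N<m\}\le e^{-L}$. If $\mathcal N\ge m$ and the inequalities of Lemma 1 hold for this $m$, then for all $p\in T$
$$N\underline q_p\ge N_m\underline q_p\ge\nu\underline q_p-3\kappa^2\sqrt{nL}\,P(E_p)-2\kappa^2\big(e(p)+2L\big)\ge u(p).$$
Here we used $\sqrt{nL}\,P(E_p)\le e(p)$ and $L\le e(p)/6$. So the last probability in (2.8) is at most $4e^{-x-A^2}$.

Now put
$$b(p):=\frac{\sigma_p}A\left(\frac{A^2}2+x+B+\log\frac{n\sigma^2(p)}{\underline\mu(H)u^2(p)}\right)_++\frac{\kappa A^2}2.$$
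Use Theorem 2 at the level $x+2/A$, on a countable subset of $T$ over which the graph of $b$ is dense in the whole graph. Since $p\mapsto(N-\nu_\pm)g_p$ is continuous, the conclusion extends to $T$. As $c_A\ge\sqrt{2\pi}Ae^{-1/A}$ and $|\nu_\pm|\ge16A^2$, we get
$$\Pr\{\pm(N-\nu_\pm)g_p>b(p)\text{ for some }p\in T\}\le\Big(1+\frac1{8A}\Big)\alpha\Big(x+\frac2A\Big)+4e^{-x-A^2}.\tag{2.15}$$

Let $\mathcal B$ be the event in (2.15) with $N_n$ in place of $N$. Because $g\ge0$, the event in (2.15) contains $\mathcal B\cap\{\pm(\mathcal N-n)\ge0\}$. These two events are independent. By Chebyshev's inequality, the second has probability at least $1-(1+\gamma)/A^2\ge1-0.3/A$.

On $[0,\infty)$ we have $(\log\alpha)'\le-1/2$ and $e^{-x}\le2\alpha(x)$. Hence
$$\begin{aligned}\Pr(\mathcal B)+\Pr(\mathcal G_n^c)&\le\frac{(1+\frac1{8A})e^{-1/A}\alpha(x)+4e^{-x-A^2}}{1-0.3/A}+3e^{-x-A^2}\\&\le\Big(1-\frac1{2A}+16e^{-A^2}\Big)\alpha(x)\le\alpha(x).\end{aligned}$$

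Outside $\mathcal B$, multiplication by $1\mp\gamma$ gives
$$\pm(N_n-\nu)g_p\le\gamma N_ng_p+(1\mp\gamma)b(p),\qquad p\in T.$$
On $\mathcal G_n\setminus\mathcal B$, this together with (2.11) and (2.12) shows that $\pm(N_n-\nu)K_p\le\min\{W_n(p),2K(0)\hat e(p)\}$ for all $p\in\Theta$. This is (2.5). □

*Proof of Theorem 1(b).* By part (a), only upper bounds for the coverage are needed. We use four known results.

- **(F1)** ([8, Proposition 2.1].) Let $Y_1,\dots,Y_n$ be i.i.d. centered vectors in $\mathbb R^m$, $m\ge3$, with coordinates bounded by $b\ge1$ and variances in $[1/2,1]$. On any rectangle, the law of $n^{-1/2}\sum Y_i$ and the centered Gaussian law with the same covariance differ by at most $C(b^2\log^7(mn)/n)^{1/6}$.
- **(F2)** ([15, Theorem 4.2.1].) Let $Z,Z'$ be centered Gaussian vectors with unit variances and correlations $c_{ij},c'_{ij}$, and put $\bar c_{ij}:=|c_{ij}|\vee|c'_{ij}|$. Then
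$$\Pr\{Z_i\le\ell_i\ \forall i\}-\Pr\{Z_i'\le\ell_i\ \forall i\}\le\frac1{2\pi}\sum_{i<j}\frac{(c_{ij}-c'_{ij})_+}{\sqrt{1-\bar c_{ij}^2}}\exp\Big\{-\frac{\ell_i^2+\ell_j^2}{2(1+\bar c_{ij})}\Big\}.$$
- **(F3)** (Pickands' theorem, [17, Theorem 7.1].) For a centered Gaussian field on a box $Q\subset\mathbb R^D$ with covariance $\exp\{-(p-p')^TG(p-p')/2\}$, $G$ positive definite, the probability that the maximum exceeds $\ell$ is asymptotic, as $\ell\to\infty$, to
$$|Q|\sqrt{\det G}\,(2\pi)^{-(D+1)/2}\ell^{D-1}e^{-\ell^2/2}.$$
- **(F4)** ([18].) A Gaussian vector with non-negative correlations is associated.

We again divide the observations by $h$, so that $\nu$ has density $nh^df(hv)$, where $f$ is the original density. Note that $h^d=e^{-A^2/2}$ and, by (H), $L\asymp A^2\asymp\log n$. Fix $\delta\in(0,1)$.

*Step 1: cells.* Identify $\Theta$ with $\mathbb R^D$ through $(t,\Omega)\mapsto(t,e^{2\Omega})$, and let
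$$C(p,p'):=\frac{\langle K_p,K_{p'}\rangle}{\|K_p\|_2\|K_{p'}\|_2}.$$
The support of $K_p$ determines $p$, so $C<1$ off the diagonal. Let $G(p,p')$ be minus the Hessian of $C(p,\cdot)$ at $p'$. By (2.1), $C(p,p\cdot\zeta)=1-|\zeta|_K^2/2+o(|\zeta|_K^2)$. Together with (2.14), this shows that $\sqrt{\det G(p,p)}$ is the Lebesgue density of the measure $c_K\,ds$. Its integral against $\mu(H)\sqrt{\det H}$ over $(0,1)^d\times\mathcal H$ is therefore $c_K$.

By approximating this integral with Riemann sums, we find finitely many disjoint closed boxes $Q_j\subset(0,1)^d\times\{\mu>0\}$ and positive definite matrices $G_j$ such that $G(p,p')-G_j$ is positive definite on $Q_j\times Q_j$ and
$$\sum_jm_j|Q_j|\sqrt{\det G_j}\ge(1-\delta)c_K,\qquad m_j:=\min_{Q_j}\mu(H)\sqrt{\det H}.\tag{2.16}$$
Choose $R$ such that, for all large $n$, the ball of radius $R$ about the origin contains $E_p$ for every $p\in\bigcup Q_j$.

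For $i\in\mathbb Z^d$ put
$$\bar f_i:=\int_{[0,1]^d}f(h(i+v))\,dv,\qquad\epsilon_i:=\int_{|v|\le3R}|f(h(i+v))-\bar f_i|\,dv.$$
By continuity of translations in $L^1$,
$$\epsilon^2:=\sum_ih^d\epsilon_i\le\int_{|w|\le3R+\sqrt d}\|f(\cdot+hw)-f\|_1\,dw\to0,$$
and at most $\epsilon h^{-d}$ indices have $\epsilon_i>\epsilon$. Also, the step function with values $\bar f_i$ on the cubes $h(i+[0,1)^d)$ converges to $f$ in $L^1$. Hence, for a large constant $C_0$ and all large $n$, the set
$$\mathcal I:=\{i:C_0^{-1}\le\bar f_i\le C_0,\ \epsilon_i\le\epsilon\}$$
satisfies
$$\sum_{i\in\mathcal I}h^d\bar f_i\ge1-\delta,\qquad\#\mathcal I\le C_0h^{-d}.\tag{2.17}$$
The cells are the boxes $Q_{ij}:=Q_j+(i,0)$, $i\in\mathcal I$. All estimates below are uniform over the cells.

*Step 2: the height of the band.* For $p\in Q_{ij}$ and bounded $\phi$ vanishing for $|y|\ge r$,
$$\nu\phi_p=nh^d\bar f_i\sqrt{\det H}\Big(\int\phi+o(1)\|\phi\|_\infty\Big).$$
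Let $\tau^2(p):=\nu K_p^2\asymp nh^d$. Taking $\phi=K^2$, $q-K^2$ and $\underline q$, and using Lemmas 1 and 2, we get on $\mathcal G_n$
$$\hat e=O(A\tau),\qquad\frac{\hat\sigma}\tau=1+\frac{D+o(1)}{2A^2},\qquad\frac{\hat u}{\tau^2}=1+o(1).$$
The last three terms of (2.3) are $o(\tau/A)$, by Lemma 2 and (H). Also $\underline\mu\to\mu$ locally uniformly, and $\Pr(\mathcal G_n)\to1$. Substituting the expansion of $B$, we see that the two contributions $D/2$ cancel, and
$$\frac{W_n(p)}{\tau(p)}=A+\frac1A\left(x+\log\frac{c_KA^{D-1}}{(2\pi)^{(D+1)/2}\bar f_i\,\mu(H)\sqrt{\det H}}+o(1)\right).\tag{2.18}$$
For large $n$ this is at most $\ell_{ij}-\delta/(2A)$, where
$$\ell_{ij}:=A+\frac1A\left(x+\delta+\log\frac{c_KA^{D-1}}{(2\pi)^{(D+1)/2}\bar f_im_j}\right).$$

*Step 3: Gaussian approximation.* Put a grid of mesh $A^{-3}$ in each cell. Let $\Gamma$ be the union of these grids, and write $\ell(p):=\ell_{ij}$ on $Q_{ij}$. Let $(Z_p)$ be centered Gaussian with covariance
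$$C_n(p,p'):=\frac{\nu(K_pK_{p'})}{\tau(p)\tau(p')}\ge0.$$
The vector $\big((N_n-\nu)K_p/\tau(p)\big)_{p\in\Gamma}$ has covariance $C_n(p,p')-b_pb_{p'}$, where $b_p:=\nu K_p/(\sqrt n\,\tau(p))=O(h^{d/2})$. Fact (F1) applies to it with $b=O(h^{-d/2})$, and the error tends to zero by (H).

Adding $b_p$ times an independent standard normal variable to the approximating Gaussian vector produces $(Z_p)$. This changes the coordinates by $o_P(1/A)$, uniformly. So, with
$$\Pi_n:=\Pr\{Z_p\le\ell(p)\text{ for all }p\in\Gamma\},$$
the probability in (2.5) is at most $\Pi_n+o(1)$. In the same way, and by (F4), the probability in (2.6) is at most
$$\Pr\{|Z_p|\le\ell(p)\text{ for all }p\in\Gamma\}+o(1)\le\Pi_n^2+o(1).$$

*Step 4: comparison with independent cells.* For $p\in Q_{ij}$ and $p'\in Q_{i'j'}$, $C_n(p,p')$ vanishes if $|i-i'|>2R$. On the remaining pairs of cells, $C_n-C\to0$ in $C^2$, because $\epsilon_i\le\epsilon$ and $K$ is smooth. In particular, $C_n\le\bar c$ between distinct cells, for a constant $\bar c<1$.

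The function $C_n(p,\cdot)$ attains its maximum $1$ at $p$. For $p,p'\in Q_{ij}$ and large $n$, Taylor's formula therefore gives
$$C_n(p,p')\le1-\tfrac12(p-p')^TG_j(p-p')\le\exp\{-\tfrac12(p-p')^TG_j(p-p')\}.$$
Let $Z'$ be a centered Gaussian field with the last expression as its covariance on $Q_{ij}$, independent from cell to cell. When (F2) is applied to $Z$ and $Z'$, pairs within a cell contribute nothing. The other pairs contribute
$$O\Big(e^{A^2/2}A^{6D}\,e^{-(1-o(1))A^2/(1+\bar c)}\Big)=o(1).$$
Thus $\Pi_n\le\exp\{-\sum_{i,j}\pi_{ij}\}+o(1)$, where $\pi_{ij}$ is the probability that $Z'$ exceeds $\ell_{ij}$ on $\Gamma\cap Q_{ij}$.

The supremum of $|\nabla Z'|$ over a cell has a Gaussian tail. So, outside an event of probability $O(e^{-c'A^3})$ with $c'>0$, the maxima of $Z'$ over the cell and over its grid differ by at most $A^{-3/2}$. By (F3),
$$\pi_{ij}\ge(1-o(1))\,e^{-x-\delta}\,h^d\bar f_i\,\frac{m_j|Q_j|\sqrt{\det G_j}}{c_K}.$$
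By (2.16) and (2.17),
$$\limsup_{n\to\infty}\Pi_n\le\exp\{-(1-\delta)^2e^{-x-\delta}\}.$$
Letting $\delta\to0$ completes the proof. □

The proof of (b) also shows that the centering cannot be improved. If $B$ is replaced by $B-b$ for a fixed $b>0$, then, for every density and under (H), the one-sided coverage is asymptotically at most $\exp\{-e^{b-x}\}$, which is below the nominal level.

By (2.18), the band is to first order proportional to $\sqrt f$. This is the exponent $\beta=1/2$ excluded in [12]. The second order term $-A^{-1}\log f$ makes the intensity of crossings proportional to $f$, so the total intensity is the same for all densities. For this reason no equation like (2.5) of [12] has to be solved for the centering.

Theorem 1 concerns $\mathbb Ef_n$. Suppose that $f\in C^2$ and its Hessian is bounded in operator norm by a known constant $M_2$. Then
$$|\mathbb Ef_n(t,H)-f(t)|\le\tfrac12M_2h^2(\operatorname{tr}H)\int y_1^2K(y)\,dy.$$
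Adding this to $\Delta_n$ and intersecting over $H$ gives a band for $f$ itself on $\mathbb R^d$, valid for every $n$. The exactness in (b), however, refers to coverage of the whole family $\mathbb Ef_n(p)$, $p\in\Theta$. We have not optimized the numerical constants in the lower order terms, and we do not claim a rate of convergence in (b).
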